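# The Critical Mesh for Kernel M-Estimation from Sliding Windows of a Rough Gaussian Field

Claude

*Autonomous unpublished manuscript*

## Abstract

A continuously observed random field can be turned into functional spatial data by sliding a window over a grid of sites. We ask how fine this grid should be. We consider a stationary Gaussian field on $\mathbb R^N$ whose spectral density is positive, continuous and equivalent to $c_0|\xi|^{-N-2\nu}$ at infinity, where $0<\nu<1$ and $N+4\nu>2$. Windows are compared in $L^2$. At almost every target window, the kernel M-estimator, centred at its smoothed target, is asymptotically normal whenever the bandwidth $h$ tends to zero and an explicit effective sample size diverges. We obtain its variance for all meshes $1,1/2,1/3,\dots$ and for continuous sliding. There is a critical mesh, of order $h^{(N+2)/(2\nu)}$. The usual plug-in confidence interval has its nominal level exactly when the mesh is much coarser than this, and such meshes have asymptotic efficiency zero. We give an interval that is valid at all these meshes.

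**Keywords:** Asymptotic distribution, functional data, Gaussian random field, infill, kernel estimate, robust estimation, sliding window, small ball probability.

## 1. Introduction

Let $(Z_t)_{t\in\mathbb R^N}$ be a stationary random field observed over a large region, and let $V$ be a bounded set. To predict the field at a site from the surrounding values, Attouch, Chouaf and Laksaci (2012, Section 4) form the pairs

$$X_t=(Z_{t+v})_{v\in V},\qquad Y_t=Z_t,$$

and apply a functional kernel M-estimator to them. The sites $t$ lie on a grid whose spacing is bounded below. The field itself is observed everywhere, so this grid is chosen by the statistician. Our purpose is to determine what a finer grid gains, when further refinement stops helping, and what becomes of their confidence interval.

For independent functional data, asymptotic normality of kernel regression with exponentially small ball probabilities is covered by Ferraty *et al.* (2007). Recent work on dependent functional regressors, such as Bouka (2026), concerns a given lattice of observations. In continuous time, Castellana and Leadbetter (1986) showed that irregular paths accelerate kernel density estimation, and Blanke and Pumo (2003) studied the corresponding sampling mesh in finite dimension. Maillot and Chesneau (2021) and Chaouch and Laïb (2021) treat functional regressors in continuous time. They work under hypotheses on the dependence between nearby observations. For overlapping windows this dependence has to be computed, and to our knowledge neither the variance nor the critical mesh has been found.

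Several probabilistic works are related. Small balls with a random centre were studied by Dereich (2003) and Dereich and Lifshits (2005), and approximate matches in discrete time by Dembo and Kontoyiannis (1999). Albin (1996) studied visits of Hilbert-valued Gaussian processes to small balls centred at the origin. The division of grids into sparse, critical and dense ones is familiar for Gaussian extremes (Piterbarg, 2004).

We show that, for a rough Gaussian field, a window within distance $h$ of a typical target stays within that distance only for shifts of order

$$\tau_h\asymp h^{(N+2)/(2\nu)}\asymp\big(\log(1/\phi_x(h))\big)^{-1/2-1/N},$$

where $\phi_x(h)$ is the small ball probability. This is much less than the shift $h^{1/\nu}$ that moves a window by $h$, and the last exponent does not depend on the roughness $\nu$. Consequently, at a given bandwidth, continuous sliding has the same smoothing bias as a fixed grid, while its asymptotic variance is smaller by a factor of order $(\log(1/\phi_x(h)))^{1+N/2}$.

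Section 2 defines the estimate. Section 3 gives the hypotheses, the main theorem and the lemmas on which it rests. Section 4 draws the consequences for the choice of grid and for confidence intervals. The remaining proofs are in the appendix.

## 2. The Spatial Estimate

Let $Z$ be a centred stationary Gaussian field with continuous paths and covariance

$$R(t)=(2\pi)^{-N}\int e^{it\cdot\xi}f(\xi)\,d\xi .$$

We regard $X_t$ as an element of $L^2(V)$, with norm $\|\cdot\|_V$. Put $I_{\mathbf n}=\prod_{k=1}^N[0,n_k)$ and $\hat{\mathbf n}=n_1\cdots n_N$, with integers $n_k$. The notation $\mathbf n\to\infty$ means $\min_k n_k\to\infty$.

For a mesh $\delta\in\{1,1/2,1/3,\dots\}$, let $\Lambda_\delta$ give mass $\delta^N$ to each point of $\delta\mathbb Z^N$. We also allow $\delta=0$, with $\Lambda_0$ the Lebesgue measure. Fix a target $x\in L^2(V)$ and put $K_t=K(\|X_t-x\|_V/h)$. The estimate $\hat\theta$ is any measurable zero of

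$$\theta\longmapsto\int_{I_{\mathbf n}}K_t\,\psi(Y_t-\theta)\,\Lambda_\delta(dt). \tag{2.1}$$

The choice $\delta=1$ gives the estimate of Attouch *et al.* (2012), and $\delta=0$ is continuous sliding.

The score $\psi$ will be odd. The robust regression is then $\theta_x=\mathbb E[Y_0\mid X_0=x]$, which is defined for almost every $x$. The error $\varepsilon=Y_0-\theta_{X_0}$ is Gaussian and independent of $X_0$. The *smoothed target* $\theta_{x,h}$ is the solution of

$$\mathbb E[K_0\,\psi(Y_0-\theta)]=0. \tag{2.2}$$

It does not depend on the mesh.

## 3. Notations and Hypotheses

"Almost every $x$" refers to the law of $X_0$. Positive constants $c,C$ may depend on $x$, but not on $h,\delta$ or $\mathbf n$. We write $\phi=\phi_x(h)=\mathbb P(\|X_0-x\|_V<h)$, and $\mathbb P_h,\mathbb E_h$ for probability and expectation conditional on this event. The standard normal distribution function is $\Phi$, and $\bar\Phi=1-\Phi$.

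**(H1)** $f$ is continuous and positive, and $|\xi|^sf(\xi)\to c_0\in(0,\infty)$ as $|\xi|\to\infty$. Here $s=N+2\nu$, with $0<\nu<1$ and $N+4\nu>2$.

**(H2)** $V$ is a nonempty bounded open set with Lipschitz boundary, and $0\notin\overline V$.

**(H3)** $\psi$ is odd, bounded, nondecreasing, nonconstant and Lipschitz, and is $C^1$ outside a finite set.

**(H4)** $K\ge0$ is Lipschitz on $[0,1]$ and zero elsewhere. Either $K(1)>0$, and we set $p=0$, or $K(1)=0>K'(1-)$, and we set $p=1$.

*Remarks on the assumptions.* For $N\ge2$, (H1) covers all Matérn fields with $0<\nu<1$. For $N=1$ it requires $\nu>1/4$, which includes the Ornstein–Uhlenbeck process. Hypothesis (H2) makes $\varepsilon$ nondegenerate. Hypothesis (H3) includes Huber's score, and (H4) includes the uniform and Epanechnikov kernels. We assume no mixing rate and no bound on joint small ball probabilities.

Let $v_N$ be the volume of the unit ball, $a=N/s$ and $\kappa=|V|/(2\pi)^N$. Put

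$$\beta=\frac{\kappa v_N\,\pi a}{\sin\pi a},\qquad J=\kappa\int\frac{\xi_1^2\,d\xi}{|\xi|^s(1+|\xi|^s)}=\frac{\kappa v_N\,\pi}{s\sin\big(2\pi(1-\nu)/s\big)}.$$

The restrictions $\nu<1$ and $N+4\nu>2$ are exactly those that make $J$ finite. The *critical mesh* is

$$\tau=\tau_h=\big(J\omega_h^{N+2}\big)^{-1/2},\qquad\text{where }\ \omega_h=\Big(\frac{c_0(1+a)\beta}{h^2}\Big)^{1/(2\nu)}. \tag{3.1}$$

For $r\ge0$, let $\gamma(r)=2\bar\Phi(r/2)$ if $p=0$, and $\gamma(r)=\int_r^\infty y\,\bar\Phi(y/2)\,dy$ if $p=1$. Define

$$\ell=\int_{\mathbb R^N}\gamma(|t|/\tau)\,\Lambda_\delta(dt)\asymp\max(\delta,\tau)^N,\qquad M_{\mathbf n}=M_{\mathbf n}(\delta)=\frac{\hat{\mathbf n}\,\phi_x(h)}{\ell}. \tag{3.2}$$

We call $M_{\mathbf n}$ the effective sample size.

**Theorem 1.** *Assume (H1)–(H4). For almost every $x$, we have $\theta_{x,h}\to\theta_x$ as $h\to0$. Moreover, for all sequences $h=h_{\mathbf n}\to0$ and $\delta=\delta_{\mathbf n}\in\{0,1,1/2,\dots\}$ such that $M_{\mathbf n}\to\infty$,*

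$$M_{\mathbf n}^{1/2}\big(\hat\theta-\theta_{x,h}\big)\xrightarrow{\mathcal D}\mathcal N(0,\sigma^2)\quad\text{as }\mathbf n\to\infty,$$

*where $\sigma^2=(p+1)\,\mathbb E\psi^2(\varepsilon)/\Gamma^2$ and $\Gamma=\mathbb E\psi'(\varepsilon)$.*

**Proof:** Take $\mu$ from Lemma 1 below. Normalize the weights by $W_t=K_t/K(1)$ if $p=0$, and by $W_t=h^2K_t/(\mu|K'(1-)|)$ if $p=1$. Put

$$S(\theta)=\int_{I_{\mathbf n}}W_t\,\psi(Y_t-\theta)\,\Lambda_\delta(dt).$$

For $z\in\mathbb R$, let $\vartheta=\theta_{x,h}+z\sigma M_{\mathbf n}^{-1/2}$. Since $S$ is nonincreasing,

$$\{S(\vartheta)<0\}\subset\{\hat\theta<\vartheta\}\subset\{S(\vartheta)\le0\}.$$

By Lemmas 2 and 3, $S(\vartheta)/(\hat{\mathbf n}\phi\,\Gamma\sigma M_{\mathbf n}^{-1/2})$ converges in law to $\mathcal N(-z,1)$. The probabilities of both outer events therefore tend to $\Phi(z)$. The theorem thus follows from the next three lemmas. □

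**Lemma 1.** *Assume (H1) and (H2). For almost every $x$ there is $\mu=\mu(x,h)\sim c_0\omega_h^{-s}$ such that the following hold as $h\to0$, with*

$$T_t=\frac{h^2-\|X_t-x\|_V^2}{2\mu}.$$

*(i) $\log(1/\phi)\sim\frac12(a^{-1}-a)\beta\,\omega_h^N$, and the density of $T_0$ under $\mathbb P_h$ is at most $Ce^{-y}$.*

*(ii) If $t/\tau\to u\in\mathbb R^N$, then under $\mathbb P_h$*

$$(T_0,T_t,Y_0,Y_t)\xrightarrow{\mathcal D}\big(\mathsf E,\ \mathsf E+u\cdot\mathsf G-|u|^2/2,\ \theta_x+\varepsilon,\ \theta_x+\varepsilon\big).$$

*Here $\mathsf E$ is standard exponential, $\mathsf G$ is standard normal in $\mathbb R^N$, and $\mathsf E,\mathsf G,\varepsilon$ are independent.*

*(iii) For each fixed $r$, all small $h$ and all $|t|\le r$,*

$$\mathbb P_h(T_t>0)\le C\exp\big\{-c\min(|t|^2/\tau^2,\ \omega_h^N)\big\}.$$

**Lemma 2.** *Assume (H1)–(H4). For almost every $x$, equation (2.2) has a unique solution for small $h$, and $\theta_{x,h}\to\theta_x$. If $h\to0$ and $\vartheta\to\theta_x$, then $\mathbb ES(\vartheta)=-\hat{\mathbf n}\phi\,(\Gamma+o(1))(\vartheta-\theta_{x,h})$.*

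**Lemma 3.** *Under the hypotheses of Theorem 1, for every deterministic sequence $\vartheta\to\theta_x$,*

$$(\hat{\mathbf n}\phi\ell)^{-1/2}\big(S(\vartheta)-\mathbb ES(\vartheta)\big)\xrightarrow{\mathcal D}\mathcal N(0,\Gamma^2\sigma^2).$$

## 4. Discussion

Put

$$\Theta(\rho)=\sum_{k\in\mathbb Z^N}\gamma(\rho|k|),\qquad \bar\gamma=\int_{\mathbb R^N}\gamma(|u|)\,du .$$

The function $\Theta$ decreases strictly from $\Theta(0)=\infty$ to $\Theta(\infty)=1$. We have $\ell=\delta^N\Theta(\delta/\tau)$ for $\delta>0$, and $\ell=\bar\gamma\tau^N$ for $\delta=0$.

• *On the choice of the grid.* All meshes have the same centring in Theorem 1. So $M_{\mathbf n}(\delta)/M_{\mathbf n}(0)$ measures the efficiency of a grid relative to continuous sliding.

**Corollary 1.** *Assume (H1)–(H4), $h\to0$ and $\delta/\tau\to\rho\in[0,\infty]$. For almost every $x$,*

$$\frac{M_{\mathbf n}(\delta)}{M_{\mathbf n}(0)}\longrightarrow\begin{cases}1,&\rho=0,\\ \bar\gamma/(\rho^N\Theta(\rho))\in(0,1),&0<\rho<\infty,\\ 0,&\rho=\infty.\end{cases}$$

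*For the unit grid, the ratio is equivalent to $\bar\gamma\tau^N\asymp(\log(1/\phi))^{-1-N/2}$.*

When $\log(1/\phi)\asymp\log\hat{\mathbf n}$, the critical mesh has order $(\log\hat{\mathbf n})^{-1/2-1/N}$. A fixed grid then needs a region larger by a factor of order $(\log\hat{\mathbf n})^{1+N/2}$ to match continuous sliding. This holds even when the windows of the fixed grid already cover the region. The gain is logarithmic, so no parametric rate of Castellana–Leadbetter type appears.

• *Application to confidence intervals.* Let $\hat\lambda$ and $\hat\Gamma$ be the averages of $\psi^2(Y_t-\hat\theta)$ and $\psi'(Y_t-\hat\theta)$ over $I_{\mathbf n}$, with weights $K_t\Lambda_\delta(dt)$. Fix $z>0$. For $\delta>0$, the interval of Attouch *et al.* (2012) is

$$\hat\theta\pm z\,\frac{\big(\hat\lambda\sum_tK_t^2\big)^{1/2}}{\hat\Gamma\sum_tK_t}, \tag{4.1}$$

with sums over $\delta\mathbb Z^N\cap I_{\mathbf n}$. We compare it with a block version of the usual sandwich interval:

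$$\hat\theta\pm z\,\frac{\Big(\sum_{\mathbf i\in\mathbb Z^N\cap I_{\mathbf n}}\big(\int_{\mathbf i+[0,1)^N}K_t\,\psi(Y_t-\hat\theta)\,\Lambda_\delta(dt)\big)^2\Big)^{1/2}}{\hat\Gamma\int_{I_{\mathbf n}}K_t\,\Lambda_\delta(dt)}. \tag{4.2}$$

**Corollary 2.** *Under the hypotheses of Theorem 1, for almost every $x$:*

*(i) If $\delta>0$ and $\delta/\tau\to\rho\in[0,\infty]$, then (4.1) covers $\theta_{x,h}$ with probability tending to $2\Phi\big(z/\sqrt{\Theta(\rho)}\big)-1$.*

*(ii) For every sequence of meshes, including $\delta=0$, (4.2) covers $\theta_{x,h}$ with probability tending to $2\Phi(z)-1$.*

Thus (4.1) is valid on the fixed grids for which it was proposed, and it remains valid exactly as long as the grid has efficiency zero. Interval (4.2) requires no knowledge of $f$ or $\tau$.

• *On the centring.* One may replace $\theta_{x,h}$ by $\theta_x$ when $M_{\mathbf n}(\theta_{x,h}-\theta_x)^2\to0$. Such bandwidths exist. Choose $h^*\to0$ so slowly that the corresponding effective sample size $M^*$ diverges, and put

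$$B=\sup_{h\le h^*}\big(|\theta_{x,h}-\theta_x|+\tau_h^{N/2}\big)\to0 .$$

For fixed $\mathbf n$, $M_{\mathbf n}$ is continuous in $h$ and vanishes as $h\to0$. So some $h\le h^*$ gives $M_{\mathbf n}=\min(M^*,1/B)$.

For $\delta=0$, this choice also gives $\hat{\mathbf n}\phi\to0$. The sliding estimate is then asymptotically normal about $\theta_x$, although with probability tending to one the unit grid has no window within $h$ of $x$. This argument gives existence only. We prove no rate for the bias and give no data-driven bandwidth.

• *Some particular cases.*

*The Ornstein–Uhlenbeck process.* Let $N=1$, $R(t)=e^{-|t|}$ and $|V|=1$. Then $\tau_h=4h^3/\sqrt{27}$. With the uniform kernel, the efficiency of the unit grid is equivalent to $32h^3/\sqrt{54\pi}$.

*The exponential covariance in the plane.* Here $\tau_h\asymp h^4$, and the unit grid has efficiency of order $h^8$.

*The fixed grid.* Even for $\delta=1$, Theorem 1 does not follow from the theorem of Attouch *et al.* (2012). Their conditions $\phi\ge\hat{\mathbf n}^{-1/(1+2N)}$ and $\hat{\mathbf n}h^{2b}\phi\to0$, with $b$ a Hölder exponent, force $\phi/h^{b/N}\to\infty$. Lemma 1(i) excludes this for the present windows.

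## 5. Appendix

The Fourier transform is unitary. The Cameron–Martin space $\mathcal H$ of $Z$ has norm $\|u\|_{\mathcal H}^2=\int|\hat u|^2/f$, which is equivalent to the $H^{s/2}(\mathbb R^N)$ norm. By (H1), $\log f$ is uniformly continuous and

$$f(\xi')/f(\xi)\le C(1+|\xi-\xi'|)^s. \tag{5.1}$$

Let $\Sigma$ be the covariance operator of $X_0$, with eigenvalues $\lambda_1\ge\lambda_2\ge\dots>0$ and orthonormal eigenfunctions $e_j$. For large $\omega$, put

$$\mu=c_0\omega^{-s},\qquad b_j=\frac{\lambda_j}{\lambda_j+\mu},\qquad\|u\|_\mu^2=\|u\|_{\mathcal H}^2+\mu^{-1}\|u\|_V^2 .$$

For a deterministic function $u$, write $u^t=u(\cdot-t)$. Let $S_t=V\triangle(V+t)$.

We use the following published results.

**Lemma 4.**

*(i) (Widom, 1963.) Under (H1) and (H2), $\#\{j:\lambda_j>y\}\sim\kappa v_N(c_0/y)^a$ as $y\to0$.*

*(ii) (Janson, 1997, Theorem 6.7.) If $U$ lies in the sum of the Gaussian chaoses of order at most two, then $\mathbb P(|U|>y\|U\|_2)\le Ce^{-cy}$, with universal constants.*

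*(iii) (Kolmogorov and Rozanov, 1960.) The maximal correlation between the σ-fields generated by two jointly Gaussian families equals the supremum of the correlations between their linear combinations.*

*(iv) (Strichartz, 1967.) For $V$ as in (H2) and $0<\alpha<1/2$, multiplication by $\mathbf 1_V$ is bounded on $H^\alpha(\mathbb R^N)$.*

*(v) (Bradley and Tone, 2017, Theorems 1.1, 2.1 and 2.2.) Consider a centred square-integrable array indexed by a box of $\mathbb Z^N$. Let $\varrho(k)$ be the supremum of the maximal correlations between subfamilies at distance at least $k$. If $\varrho(k)<1$, the variance of any partial sum is at most $\big(k\frac{1+\varrho(k)}{1-\varrho(k)}\big)^N$ times the sum of the variances of its terms. For $k=1$, the reverse inequality holds with the reciprocal constant. If a sequence of such arrays satisfies Lindeberg's condition, $\sup_n\varrho_n(1)<1$, and $\sup_n\varrho_n(k)\to0$ as $k\to\infty$, then its standardized sums converge in law to $\mathcal N(0,1)$.*

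The next lemma is a sampling inequality of the kind used by Narcowich *et al.* (2005).

**Lemma 5.** *For large $\omega$, $|t|\le1/\omega$ and $u\in\mathcal H$:*

*(a) $u(v)^2\le C\mu\omega^N\|u\|_\mu^2$ whenever $\operatorname{dist}(v,V)\le1/\omega$;*

*(b) $\int_{S_t}u^2\le C\mu\,\omega|t|\,\|u\|_\mu^2$;*

*(c) $\int_{V\cup(V+t)}(u-u^t)^2\le C\mu(\omega|t|)^{2\nu}\|u\|_\mu^2$;*

*(d) $\|\nabla u\|_\mu\le C(\omega\|u\|_\mu+\|\nabla u\|_{\mathcal H})$.*

**Proof:** Take a maximal $1/\omega$-separated subset of $V$, and let $B_i$ be the balls of radius $3/\omega$ about its points. They have bounded overlap. By (H2), $|V\cap B_i|\ge c\omega^{-N}$ and $|S_t\cap B_i|\le C|t|\omega^{1-N}$.

Let $|\cdot|_{r,B}$ denote the Sobolev seminorm of order $r$. On a ball $B$ of radius 3, for $A\subset B$ with $|A|\ge c$,

$$\|u\|_{H^r(B)}\le C\big(\|u\|_{L^2(A)}+|u|_{r,B}\big).$$

Indeed, $u$ is within $C|u|_{r,B}$ of a polynomial of degree less than $r$ (Dupont and Scott, 1980), and the $L^2(A)$ norm controls such polynomials uniformly in $A$.

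Take $r=s/2$ and use the embedding $H^{s/2}(B)\subset C^\nu(\overline B)$. Rescale and sum over $i$, noting that $\sum_i|u|_{s/2,B_i}^2\le C\|u\|_{\mathcal H}^2$. With $[\cdot]_\nu$ the Hölder seminorm, this gives

$$\sum_i\Big(\sup_{B_i}u^2+\omega^{-2\nu}[u]_{\nu,B_i}^2\Big)\le C\omega^N\big(\|u\|_V^2+\omega^{-s}\|u\|_{\mathcal H}^2\big)\le C\mu\omega^N\|u\|_\mu^2 .$$

Statements (a)–(c) follow. Taking $r=s/2+1$ gives $\omega^{-2}\|\nabla u\|_V^2\le C(\|u\|_V^2+\omega^{-s-2}\|\nabla u\|_{\mathcal H}^2)$, which proves (d). □

Write $x=\sum_j\sqrt{\lambda_j}\,w_je_j$. For almost every $x$, $\sum_{j\le k}w_j^2\sim k$. Hence $\sum_{\lambda_j>y}w_j^2$ has the asymptotics in Lemma 4(i). Integration by parts and dominated convergence give, as $\omega\to\infty$,

$$\begin{gathered}\sum b_j\sim\sum b_jw_j^2\sim\beta\omega^N,\qquad\sum b_j(1-b_j)w_j^2\sim a\beta\omega^N,\\ \sum\log(1+\lambda_j/\mu)\sim a^{-1}\beta\omega^N,\qquad\#\{j:b_j\ge1/2\}\asymp\omega^N .\end{gathered} \tag{5.2}$$

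Let $m$ be the smoothing spline of $x$, that is, the minimizer over $\mathcal H$ of

$$\mathcal E(u)=\|u\|_{\mathcal H}^2+\mu^{-1}\|u-x\|_V^2 .$$

Put $g=\mathbf 1_V(x-m)/\mu=(\Sigma+\mu)^{-1}x$. The normal equations give

$$\hat m=f\hat g,\qquad\langle m,u\rangle_{\mathcal H}=\int gu,\qquad\mathcal E(m)=\sum b_jw_j^2,\qquad\mathcal E(u)=\mathcal E(m)+\|u-m\|_\mu^2. \tag{5.3}$$

**Lemma 6.** *There is $q>0$ such that, for almost every $x$, as $\omega\to\infty$:*

*(i) $\|e\cdot\nabla m\|_\mu^2\sim J\omega^{N+2}$ for every unit vector $e$;*

*(ii) $\|m-m^t-t\cdot\nabla m\|_\mu^2\le C\omega^N(\omega|t|)^{2+2q}$ for $|t|\le1/\omega$;*

*(iii) for each fixed $r$, $\|m-m^t\|_{\mathcal H}^2\ge c\,\omega^N\min(1,\omega^2|t|^2)$ for $|t|\le r$.*

**Proof:** Realize $x$ as the restriction to $V$ of a copy $Z'$ of $Z$. We compare $m$ with a translation-invariant filter of a cut-off version of $Z'$.

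*Step 1: the periodogram.* For real $\chi\in C_c^\infty$, put $y=\chi Z'$, $\Pi=|\hat y|^2/f$ and $\kappa_\chi=(2\pi)^{-N}\int\chi^2$. By (5.1) and (H1),

$$\mathbb E\Pi(\xi)=(2\pi)^{-N}\int|\hat\chi(\xi-\xi')|^2\,\frac{f(\xi')}{f(\xi)}\,d\xi'$$

is bounded and tends to $\kappa_\chi$ as $|\xi|\to\infty$.

Multiplication by $\chi$ is bounded on $\mathcal H$. So the covariance operator of $f^{-1/2}\hat y$ on $\{|\xi|\le k\}$ has norm at most $C$ and trace at most $Ck^N$. For bounded $F$ supported in this ball, it follows that $\operatorname{Var}\int F\Pi\le C\|F\|_\infty^2k^N$.

Lemma 4(ii) and the Borel–Cantelli lemma show that, almost surely, $\int_{|\xi|\le k}\Pi\le Ck^N$ for all $k\ge1$. This also holds for $k<1$, because $\Pi$ is continuous. They also show that, almost surely, for all $F\in C_c$ and all $r$,

$$\sup_{|t|\le r}\Big|\int F(\xi)\cos(\omega t\cdot\xi)\,\big(\Pi(\omega\xi)-\kappa_\chi\big)\,d\xi\Big|\longrightarrow0. \tag{5.4}$$

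For this, first take integer $\omega$, $t\in\omega^{-2}\mathbb Z^N$ and a countable dense family of functions $F$. Then extend by uniform continuity, using the preceding bound.

That bound also controls the dyadic shells near zero and infinity. Therefore

$$\int F_\omega(\xi)\,\Pi(\omega\xi)\,d\xi\to\kappa_\chi\int F \tag{5.5}$$

whenever $F$ is continuous off the origin, $F_\omega\to F$ locally uniformly there, and $|F_\omega|\le C\min(|\xi|^{-N+c},|\xi|^{-N-c})$. Only countably many cut-offs are needed below, so we may assume (5.4) and (5.5) for all of them.

*Step 2: comparison with a filter.* Take $\chi=1$ on $V$, with $\eta=\kappa_\chi-\kappa\le1$ arbitrarily small. Constants multiplying powers of $\eta$ will not depend on $\chi$. Put

$$b(\xi)=\frac1{1+|\xi|^s},\qquad b_\omega(\xi)=\frac{f(\omega\xi)}{f(\omega\xi)+\mu}.$$

Off the origin, $f(\omega\xi)/\mu\to|\xi|^{-s}$ and $b_\omega\to b$ locally uniformly. Both functions are bounded by constant multiples of their limits. Also $\kappa\int b=\beta$.

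Let $\bar m$ have Fourier transform $b_\omega(\xi/\omega)\hat y(\xi)$. Then

$$\mathcal E(\bar m)\le\|\bar m\|_{\mathcal H}^2+\mu^{-1}\|\bar m-y\|_{L^2(\mathbb R^N)}^2=\int b_\omega(\xi/\omega)\Pi(\xi)\,d\xi\sim\kappa_\chi\omega^N\int b .$$

By (5.2) and (5.3),

$$\limsup\ \omega^{-N}\|m-\bar m\|_\mu^2\le C\eta. \tag{5.6}$$

*Step 3: regularity.* Since $N+4\nu>2$, we can choose $0<\alpha<\min(\nu,1/2)$ and $0<q\le\nu$ with $2+2q\le s+2\alpha$. Fix one cut-off and write

$$\mu g=\mathbf 1_V(y-\bar m)+\mathbf 1_Vu,\qquad u=\bar m-m .$$

Since $s-2\alpha>N$, (5.5) gives $\|y-\bar m\|_{H^\alpha}^2\le C\mu\omega^{N+2\alpha}$. By Lemma 4(iv), the first term obeys the same bound.

For the second term, use (5.6) together with Lemma 5(b),(c) when $|t|\le1/\omega$, and with $\|u\|_V^2\le\mu\|u\|_\mu^2$ otherwise. This gives

$$\|\mathbf 1_Vu-(\mathbf 1_Vu)^t\|_{L^2}^2\le C\mu\omega^N\min(1,\omega|t|)^{\min(2\nu,1)} .$$

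Integrating against $|t|^{-N-2\alpha}dt$ bounds its squared $H^\alpha$ seminorm by $C\mu\omega^{N+2\alpha}$ too. Hence $\mu\int|\xi|^{2\alpha}|\hat g|^2\le C\omega^{N+2\alpha}$. Splitting at $|\xi|=\omega$ and using $\hat m=f\hat g$, we obtain

$$\int|\xi|^{2+2q}\frac{|\hat m|^2}f\le\omega^{2+2q}\|m\|_{\mathcal H}^2+C\omega^{2+2q-2\alpha}\mu\int|\xi|^{2\alpha}|\hat g|^2\le C\omega^{N+2+2q}. \tag{5.7}$$

Because $2s-2-2q>N$, (5.5) gives the same final bound for $\bar m$ and large $\omega$, with a constant independent of $\chi$. Hölder's inequality, (5.6) and Lemma 5(d) now yield

$$\limsup\ \omega^{-N-2}\|\nabla(m-\bar m)\|_\mu^2\le C\eta^{q/(1+q)}. \tag{5.8}$$

*Step 4: proof of (i).* By (5.5),

$$\omega^{-N-2}\Big(\|e\cdot\nabla\bar m\|_{\mathcal H}^2+\mu^{-1}\|e\cdot\nabla\bar m\|_{L^2(\mathbb R^N)}^2\Big)\to\kappa_\chi\int\xi_1^2\,b^2\,(1+|\xi|^{-s})\,d\xi=\frac{\kappa_\chi}\kappa J .$$

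We must show that the complement of $V$ contributes little. Take $\chi_0\in C_c^\infty(V)$, and let $k$ be the Fourier transform of a $C_c^\infty$ function. For large $\omega$, the function with Fourier transform $k(\xi/\omega)\widehat{\chi_0Z'}(\xi)$ is supported in $V$. Subtract it from $\bar m$, and apply (5.5) to $\chi-\chi_0$ and to $\chi_0$:

$$\limsup\frac{\|\nabla\bar m\|_{L^2(V^c)}^2}{\mu\,\omega^{N+2}}\le C\kappa_{\chi-\chi_0}+C\kappa_{\chi_0}\int|b-k|^2|\xi|^{2-s}d\xi .$$

The weight $|\xi|^{2-s}$ is locally integrable and tempered, so the last integral can be made arbitrarily small. Letting $\chi_0\to\mathbf 1_V$ in $L^2$ leaves the bound $C\eta$. Combine this with (5.8) and let $\eta\to0$.

*Step 5: proof of (ii).* The $\mathcal H$ part follows from (5.7) and $|1-e^{-iz}-iz|^2\le C|z|^{2+2q}$. For the $L^2(V)$ part, write

$$m-m^t-t\cdot\nabla m=\int_0^1t\cdot\big((\nabla m)^{zt}-\nabla m\big)\,dz ,$$

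and apply Lemma 5(c) to $\nabla m$, using (i).

*Step 6: proof of (iii).* Fix a nonzero continuous radial function $F$, supported in $\{1/2\le|\xi|\le1\}$, with $0\le F\le b^2/2$. Restricting to frequencies $|\xi|\le\omega$ gives, for large $\omega$,

$$\|m-m^t\|_{\mathcal H}\ge\Big(2\omega^N\!\int F(\xi)\big(1-\cos(\omega t\cdot\xi)\big)\Pi(\omega\xi)\,d\xi\Big)^{1/2}-2\min(1,\omega|t|)\,\|m-\bar m\|_{\mathcal H}.$$

If $\omega|t|\le1$, the integral is at least $c\omega^2|t|^2$. This follows from (5.5) and the inequality $1-\cos z\ge z^2/4$ for $|z|\le1$. If $1/\omega\le|t|\le r$, it is at least $c$ by (5.4), since $\inf_{|v|\ge1}\int F(\xi)(1-\cos v\cdot\xi)\,d\xi>0$. These constants do not depend on $\chi$. By (5.6), a small enough $\eta$ makes the last term at most half the first. □

**Proof: (Lemma 1)** We combine exponential tilting with a local limit theorem, a classical method for small balls. The use of likelihood ratios between neighbouring sites follows an idea of Siegmund and Yakir (2000).

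*Step 1: tilting.* Put $D_t=\|X_t-x\|_V^2$ and $dQ_t=L^{-1}e^{-D_t/(2\mu)}d\mathbb P$, and let $Q=Q_0$. By stationarity, the normalizing constant does not depend on $t$. It equals

$$L=\prod_j(1+\lambda_j/\mu)^{-1/2}\exp\Big(-\tfrac12\sum_jb_jw_j^2\Big).$$

The functions $\varphi_j=\lambda_j^{-1/2}R*e_j$ are orthonormal in $\mathcal H$. The field $Z$ is a series in the $\varphi_j$ with independent standard normal coefficients, plus an independent field $Z^\perp$ that vanishes on $V$. Thus $\theta_x=\sum_jw_j\varphi_j(0)$, which converges for almost every $x$, and $\varepsilon=Z_0^\perp$. The variance of $\varepsilon$ is positive, because some element of $\mathcal H$ vanishes on $V$ but not at $0$.

Completing the square shows that, under $Q$,

$$Z=m+\zeta,\qquad m=\sum b_jw_j\varphi_j,\qquad\zeta=\sum\sqrt{1-b_j}\,z_j\varphi_j+Z^\perp ,$$

with independent standard normal $z_j$. The Cameron–Martin norm of $\zeta$ is $\|\cdot\|_\mu$. So the standard deviation of a linear functional of $\zeta$ is its supremum over $\{\|u\|_\mu\le1\}$. We write $\langle u,\zeta\rangle_\mu$ for the Gaussian variable associated with $u\in\mathcal H$. Its variance is $\|u\|_\mu^2$, and its covariance with $\zeta_v$ is $u(v)$.

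We have $D_0=\mu\sum b_j(z_j-\sqrt{1-b_j}\,w_j)^2$. The mean $\mathbb E_QD_0$ is continuous and strictly increasing in $\mu$, and by (5.2) it is equivalent to $c_0(1+a)\beta\omega^{-2\nu}$. Choose $\mu$ so that it equals $h^2$. Then $\omega\sim\omega_h$, and

$$T_0=\sum a_jz_j-\tfrac12\sum b_j(z_j^2-1),\qquad a_j=b_j\sqrt{1-b_j}\,w_j .$$

The linear part of $T_0$ is $\int g\zeta$. By (5.2), $\varsigma^2:=\operatorname{Var}_QT_0=\sum(a_j^2+b_j^2/2)\asymp\omega^N$.

*Step 2: a local limit theorem.* Let $\mathcal L$ be a linear functional of $\zeta$ with bounded variance and $\operatorname{Cov}_Q(\mathcal L,T_0)=o(\varsigma)$. After adding one coordinate with $a_j=b_j=0$, write $\mathcal L=\sum l_jz_j$. Then

$$\mathbb E_Qe^{i\mathcal L+ivT_0/\varsigma}=\prod_j\Big(1+\frac{ivb_j}\varsigma\Big)^{-1/2}\exp\Big\{\frac{ivb_j}{2\varsigma}-\frac{(l_j+va_j/\varsigma)^2}{2(1+ivb_j/\varsigma)}\Big\}.$$

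For fixed $v$, this is $\exp\{-(v^2+\operatorname{Var}_Q\mathcal L)/2\}+o(1)$, because $b_j/\varsigma\to0$ uniformly. By (5.2), its modulus is at most $(1+v^2/(4\varsigma^2))^{-c\varsigma^2}\le C/(1+v^2)$.

By Fourier inversion, the complex measure $\mathbb E_Q[e^{i\mathcal L};T_0\in dy]$ has a density $k_{\mathcal L}$ with

$$|k_{\mathcal L}|\le C/\varsigma,\qquad\sqrt{2\pi}\,\varsigma\,k_{\mathcal L}(y)-e^{-\operatorname{Var}_Q\mathcal L/2}\to0\quad\text{for every }y. \tag{5.9}$$

Since $d\mathbb P=Le^{h^2/(2\mu)}e^{-T_0}dQ$, the case $\mathcal L=0$ gives

$$\phi\sim\frac{Le^{h^2/(2\mu)}}{\sqrt{2\pi}\,\varsigma},\qquad d\mathbb P_h=(1+o(1))\sqrt{2\pi}\,\varsigma\,e^{-T_0}\mathbf 1_{\{T_0>0\}}\,dQ. \tag{5.10}$$

Together with (5.2) and (5.9), this proves (i).

Call a variable *negligible* if it has degree at most two in $\zeta$ and its $L^2(Q)$ norm is $O(\omega^{-c})$. By (5.10), $\mathbb P_h\le C\omega^{N/2}Q$. Lemma 4(ii) then shows that negligible variables tend to zero in $\mathbb P_h$-probability.

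*Step 3: the limit at one site.* Put $G=-\tau\langle\nabla m,\zeta\rangle_\mu$. By Lemma 6(i), its covariance matrix under $Q$ tends to the identity. By (5.3),

$$\operatorname{Cov}_Q(G,T_0)=-\tau\int g\,\nabla m=-\tau\langle m,\nabla m\rangle_{\mathcal H}=0 ,$$

since $|\hat m|^2/f$ is even. By the Cauchy–Schwarz inequality,

$$\tau\|\nabla m\|_\infty\le C\tau\Big(\|m\|_{\mathcal H}\Big(\int_{|\xi|\le\omega}|\xi|^2f\Big)^{1/2}+\|\nabla m\|_{\mathcal H}\Big(\int_{|\xi|>\omega}f\Big)^{1/2}\Big)\le C\omega^{-\nu}. \tag{5.11}$$

Hence $\operatorname{Cov}_Q(G,\zeta_0)=-\tau\nabla m(0)\to0$.

The variable $\zeta_0-\varepsilon$ has variance $\sum(1-b_j)\varphi_j(0)^2\to0$, and $\varepsilon$ is independent of $T_0$. So $\operatorname{Cov}_Q(\zeta_0,T_0)=o(\varsigma)$. Finally, $m(0)\to\theta_x$ by Abel summation, because the $b_j$ decrease in $j$ and each tends to one.

Applying (5.9) and (5.10) to linear combinations of $G$ and $\zeta_0$, we obtain, under $\mathbb P_h$,

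$$(T_0,G,Y_0)\xrightarrow{\mathcal D}(\mathsf E,\mathsf G,\theta_x+\varepsilon). \tag{5.12}$$

*Step 4: shifting the window.* Let $t/\tau\to u$, so that $\omega|t|=O(\omega^{-N/2})$. The difference $Y_t-Y_0$ is negligible, by (5.11) and the bound $\operatorname{Var}_Q(\zeta_t-\zeta_0)\le\operatorname{Var}_{\mathbb P}(Z_t-Z_0)\le C|t|^{2\nu}$.

On $V+t$ we have $Z-x^t=\zeta+(m-m^t)-\mu g^t$. By (5.3),

$$\langle m-m^t,\zeta\rangle_\mu=\int(g-g^t)\zeta+\mu^{-1}\int_V(m-m^t)\zeta .$$

Put $\iota=\mathbf 1_{V+t}-\mathbf 1_V$. Expanding the squares in $D_t$ and $D_0$ gives, for some deterministic $d_t$,

$$T_t-T_0=d_t-\langle m-m^t,\zeta\rangle_\mu-\frac1\mu\int\iota\,(m-m^t)\zeta-\frac1{2\mu}\int\iota\,(\zeta^2-\mathbb E_Q\zeta^2).$$

By Lemma 6(ii), the second term equals $(t/\tau)\cdot G$ up to a negligible variable. In particular $\|m-m^t\|_\mu=O(1)$. By the Cauchy–Schwarz inequality and Lemma 5(b), the third term has standard deviation at most $C\omega|t|\,\|m-m^t\|_\mu$, so it is negligible.

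For the last term, let $\mathcal C$ be the covariance operator of $\mu^{-1/2}\zeta$ in $L^2(S_t)$. Lemma 5(a) gives $\operatorname{tr}\mathcal C\le C|t|\omega^N$, and Lemma 5(b) gives $\|\mathcal C\|\le C\omega|t|$. The variance of this term is therefore at most

$$\tfrac12\operatorname{tr}\mathcal C^2\le C|t|^2\omega^{N+1}=O(1/\omega).$$

Thus $T_t-T_0=d_t+(t/\tau)\cdot G+U$, with $U$ negligible. Now $e^{T_t-T_0}=dQ_t/dQ$ has $Q$-mean one. By Lemma 4(ii), the variables $e^{(t/\tau)\cdot G+U}$ are uniformly integrable, so their means tend to $e^{|u|^2/2}$. Hence $d_t\to-|u|^2/2$. With (5.12), this proves (ii).

*Step 5: larger shifts.* Put $\bar T=(T_0+T_t)/2$, and let $\bar Q$ be the probability proportional to $e^{\bar T}\mathbb P$. By the min–max principle, the form $\frac12(\int_Vu^2+\int_{V+t}u^2)$ on $\mathcal H$ has eigenvalues $\bar\lambda_j\ge\lambda_j/2$.

As in Step 1, under $\bar Q$ the variable $\bar T$ is a sum of independent quadratic functions of standard normal variables, with leading coefficients $-\frac12\bar\lambda_j/(\bar\lambda_j+\mu)$. At least $c\omega^N$ of these have modulus at least $1/6$. The bound on the modulus in Step 2 shows that the density of $\bar T$ under $\bar Q$ is at most $C\omega^{-N/2}$. Therefore, by (5.10),

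$$\mathbb P(T_0>0,T_t>0)\le\mathbb Ee^{\bar T}\cdot\mathbb E_{\bar Q}[e^{-\bar T};\bar T>0]\le C\omega^{-N/2}\,\mathbb Ee^{\bar T}\le C\phi\int\sqrt{dQ_0\,dQ_t}.$$

Let $\Delta=\|m-m^t\|_{\mathcal H}$ and $H=\int(g-g^t)Z$. Under both $Q_0$ and $Q_t$, the variable $H$ is Gaussian with variance at most $\Delta^2$. Also $\mathbb E_{Q_0}H-\mathbb E_{Q_t}H=\Delta^2$. By the Cauchy–Schwarz inequality,

$$\int\sqrt{dQ_0\,dQ_t}\le\big(\mathbb E_{Q_0}e^{-H/2}\ \mathbb E_{Q_t}e^{H/2}\big)^{1/2}\le e^{-\Delta^2/8}.$$

Lemma 6(iii) now gives (iii). □

**Proof: (Lemma 2)** We have $\|X_t-x\|_V/h=(1-2\mu T_t/h^2)^{1/2}$ and $\mu/h^2\to0$. By (H4), $W_t$ is a function of $T_t$ that vanishes on $(-\infty,0)$. On $(0,\infty)$ this function is at most $Cy^p$ and converges locally uniformly to $y^p$. Lemma 1(i) gives

$$\mathbb EW_0^k\le C_k\phi\qquad(k\ge1). \tag{5.13}$$

The function $\bar\psi(z)=\mathbb E\psi(z+\varepsilon)$ is odd and strictly increasing. It has bounded derivatives of all orders, and $\bar\psi'(0)=\Gamma>0$. Since $\varepsilon$ is independent of $X_0$,

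$$\Psi_h(\theta):=\frac{\mathbb ES(\theta)}{\hat{\mathbf n}\phi}=\mathbb E_h\big[W_0\,\bar\psi(\theta_{X_0}-\theta)\big].$$

So $\Psi_h$ is strictly decreasing and has a unique zero, and $\Psi_h''$ is bounded uniformly in small $h$.

By Lemma 1(ii), (5.13) and $\mathbb E\,\mathsf E^p=1$, we have $\Psi_h(\theta)\to\bar\psi(\theta_x-\theta)$ for every $\theta$. Thus $\theta_{x,h}\to\theta_x$. The bound on $\Psi_h''$ makes the first derivatives converge locally uniformly, and the mean value theorem finishes the proof. □

**Proof: (Lemma 3)** For $\mathbf i\in\mathbb Z^N$, put

$$U_{\mathbf i}(\theta)=\int_{\mathbf i+[0,1)^N}W_t\,\psi(Y_t-\theta)\,\Lambda_\delta(dt).$$

These variables form a strictly stationary field, and their sum over $\mathbb Z^N\cap I_{\mathbf n}$ is $S(\theta)$.

*Step 1: moments.* Fix $k,j\ge1$ and $r$, and let $|t_1|,\dots,|t_j|\le r$. The probability of an intersection is at most the geometric mean of the probabilities. Hence Hölder's inequality, (5.13) and Lemma 1(iii) give

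$$\mathbb E\Big[W_0^k\prod_{i=1}^jW_{t_i}^k\Big]\le C\phi\prod_{i=1}^j\big(e^{-c|t_i|^2/\tau^2}+e^{-c\omega^N}\big). \tag{5.14}$$

Since $e^{-c\omega^N}=o(\tau^N)$, each factor has $\Lambda_\delta$-integral at most $C\ell$ over $\{|t|\le r\}$. Therefore

$$\mathbb E\Big(\int_{[0,1)^N}W_t^k\,\Lambda_\delta(dt)\Big)^{j+1}\le C\phi\,\ell^{\,j}. \tag{5.15}$$

*Step 2: covariances.* Let $\mathsf D=u\cdot\mathsf G-|u|^2/2$, and interpret $y_+^0$ as $\mathbf 1_{\{y>0\}}$. For $u\ne0$, integrate over $\mathsf E$ and use the identity $\mathbb E[e^{\mathsf D}F(\mathsf D)]=\mathbb EF(-\mathsf D)$. This gives

$$\mathbb E\big[\mathsf E^p(\mathsf E+\mathsf D)_+^p\big]=2\,\mathbb E\big[(2+\mathsf D)^p;\ \mathsf D>0\big]=(p+1)\gamma(|u|).$$

The two outer expressions also agree at $u=0$. By Lemma 1(ii) and (5.13), for every $A$,

$$\sup_{|t|\le A\tau}\Big|\phi^{-1}\mathbb E\big[W_0W_t\,\psi(Y_0-\vartheta)\psi(Y_t-\vartheta)\big]-\Gamma^2\sigma^2\gamma(|t|/\tau)\Big|\to0. \tag{5.16}$$

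By stationarity,

$$\mathbb E[U_{\mathbf 0}(\vartheta)U_{\mathbf i}(\vartheta)]=\int\prod_{k=1}^N(1-|t_k-i_k|)_+\ \mathbb E\big[W_0W_t\,\psi(Y_0-\vartheta)\psi(Y_t-\vartheta)\big]\,\Lambda_\delta(dt).$$

By (5.14), the region $|t|>A\tau$ contributes at most $C\phi\ell(e^{-cA^2}+o(1))$. The region $|t|\le A\tau$ has $\Lambda_\delta$-measure at most $C_A\ell$. On it, (5.16) applies and the product tends uniformly to $\mathbf 1_{\{\mathbf i=\mathbf 0\}}$. Letting $\mathbf n\to\infty$ and then $A\to\infty$ gives

$$(\phi\ell)^{-1}\,\mathbb E[U_{\mathbf 0}(\vartheta)U_{\mathbf i}(\vartheta)]\to\Gamma^2\sigma^2\,\mathbf 1_{\{\mathbf i=\mathbf 0\}}. \tag{5.17}$$

Also $(\mathbb EU_{\mathbf 0})^2\le C\phi^2=o(\phi\ell)$, by Lemma 1(i). Put $\tilde U_{\mathbf i}=(U_{\mathbf i}(\vartheta)-\mathbb EU_{\mathbf i}(\vartheta))/(\Gamma\sigma\sqrt{\phi\ell})$. Then (5.15) and (5.17) yield

$$\mathbb E[\tilde U_{\mathbf 0}\tilde U_{\mathbf i}]\to\mathbf 1_{\{\mathbf i=\mathbf 0\}},\qquad\mathbb E\tilde U_{\mathbf 0}^4\le C\hat{\mathbf n}/M_{\mathbf n}=o(\hat{\mathbf n}). \tag{5.18}$$

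*Step 3: mixing.* We adapt a spectral argument found in Rosenblatt (1985). Let $\varrho^*(r)$ be the supremum of the maximal correlations between restrictions of $Z$ to sets at distance at least $r$.

Take a smooth even function $k$ supported in the open unit ball, with $k(0)=1$. Write $k(t)=\int e^{it\cdot v}\check k(v)\,dv$. The function $R(t)k(t/r)$ vanishes for $|t|\ge r$ and corresponds to the spectral function

$$f_r(\xi)=\int f(\xi-v/r)\,\check k(v)\,dv .$$

Covariances between sets at distance at least $r$ are therefore unchanged when $f$ is replaced by $f-f_r$. The Cauchy–Schwarz inequality and Lemma 4(iii) give $\varrho^*(r)\le\sup|f_r/f-1|$. This tends to zero, by (5.1) and the uniform continuity of $\log f$.

Each $U_{\mathbf i}$ depends only on the field within a fixed distance of $\mathbf i$. So the coefficients $\varrho(k)$ of these arrays tend to zero, uniformly in $\mathbf n$.

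*Step 4: blocking.* Fix a large integer $l$. Group the indices into cubes of side $l^2$, separated by gaps of width $l$. The omitted indices form a fraction at most $N/l+o(1)$ of the total. By Lemma 4(v), the sum of $\tilde U_{\mathbf i}$ over them has variance at most $C\hat{\mathbf n}(1/l+o(1))$.

By (5.18), the sum over each cube has variance tending to $l^{2N}$. For the array of cube sums, $\sup_{\mathbf n}\varrho(1)$ tends to zero as $l\to\infty$. By Lemma 4(v), the variance of their total, divided by $\hat{\mathbf n}$, eventually lies in $[1-\epsilon_l,1+\epsilon_l]$, where $\epsilon_l\to0$.

The fourth moment bound in (5.18) gives Lindeberg's condition for the cube sums. So their standardized total is asymptotically normal, again by Lemma 4(v). Let $\mathbf n\to\infty$ and then $l\to\infty$ to conclude. □

**Proof: (Corollary 1)** The limits follow from (3.2) and Riemann sums. The last assertion follows from (3.1) and Lemma 1(i). It remains to prove that $\rho^N\Theta(\rho)>\bar\gamma$.

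By (5.16), $\gamma(|\cdot|)$ is a limit of positive definite functions. Its periodization $\sum_k\gamma(|u+\rho k|)$ thus has nonnegative Fourier coefficients, and attains its maximum $\Theta(\rho)$ at $u=0$. It is not constant, because only the term $k=0$ fails to be smooth at $u=0$. So its maximum exceeds its mean, which is $\bar\gamma/\rho^N$. □

**Proof: (Corollary 2)** Let $F$ be bounded and continuous, and let $k\in\{1,2\}$. Then

$$\frac1{\hat{\mathbf n}\phi}\int_{I_{\mathbf n}}W_t^kF(Y_t)\,\Lambda_\delta(dt)\to(kp)!\ \mathbb EF(\theta_x+\varepsilon)\quad\text{in probability}. \tag{5.19}$$

Indeed, the mean converges by Lemma 1 and (5.13). The variance is $O(1/M_{\mathbf n})$, by (5.15), Step 3 above and Lemma 4(v).

Since $\hat\theta\to\theta_x$ in probability, the weighted empirical law of $Y_t-\hat\theta$ converges weakly, in probability, to the law of $\varepsilon$. The functions $\psi^2$ and $\psi'$ are bounded and almost everywhere continuous. Hence $\hat\lambda\to\mathbb E\psi^2(\varepsilon)$ and $\hat\Gamma\to\Gamma$ in probability.

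By (5.19), the squared half-length of (4.1) is

$$\frac{z^2\sigma^2\delta^N}{\hat{\mathbf n}\phi}(1+o_{\mathbb P}(1))=\frac{z^2\sigma^2}{M_{\mathbf n}\,\Theta(\delta/\tau)}(1+o_{\mathbb P}(1)).$$

Theorem 1 gives (i).

For (ii), the variable $(\hat{\mathbf n}\phi\ell)^{-1}\sum_{\mathbf i}U_{\mathbf i}(\theta_x)^2$ has mean tending to $\Gamma^2\sigma^2$, by (5.17). Its variance is $O(1/M_{\mathbf n})$, by (5.15) and Lemma 4(v). Since $\psi$ is Lipschitz, (5.15) also gives

$$\sum_{\mathbf i}\big(U_{\mathbf i}(\hat\theta)-U_{\mathbf i}(\theta_x)\big)^2=(\hat\theta-\theta_x)^2\,O_{\mathbb P}(\hat{\mathbf n}\phi\ell)=o_{\mathbb P}(\hat{\mathbf n}\phi\ell).$$

The half-length of (4.2) is therefore $z\sigma M_{\mathbf n}^{-1/2}(1+o_{\mathbb P}(1))$, and Theorem 1 gives (ii). □
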